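# Optimal Splitting Rates for Approximate Principal Direction Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

An *approximate principal direction tree* (APD tree) chooses each splitting plane with $t$ power-method iterations. McCartin-Lim, McGregor and Wang proved that a split removes an $\Omega(k^{-2}d^{-2/(2t+1)})$ fraction of the squared average diameter, where $d$ is the local covariance dimension and $k\le d$ is the effective rank. We show that the same iterations, followed by a scan for the best threshold, remove a fraction
$$\Omega\left(\frac1d+\frac{1}{\min\{2t+1,\ln(ek)\}\;k^{1+1/(2t+1)}}\right).$$
For every $d$, $k$ and $t$, this is optimal up to a constant among all rules that use as many matrix-vector products. One iteration gives $k^{-4/3}$, whereas PCA trees guarantee $k^{-2}$.

We also obtain two results for balanced trees. With a single iteration, the unmodified APD rule attains the optimal worst-case rate for a balanced split. Reusing each direction for $O(\log k)$ levels gives the rate $\Omega(1/(k\log k))$ per level, at the cost per level of a random projection tree.

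## 1. Introduction

A *spatial partition tree* quantizes a data set by splitting it recursively and replacing each cell by its mean. The quantization error is half the squared average diameter of the cells. We call the fraction of this error removed by a split its *relative gain*. A relative gain of $\gamma$ per level halves the error in about $1/\gamma$ levels, so the size of the codebook is exponential in $1/\gamma$.

Several rules have a relative gain independent of the ambient dimension. On cells without outliers, random projection (RP) trees achieve $\Omega(1/d)$ (Dasgupta & Freund, 2008), and PCA trees achieve $\Omega(1/k^2)$ (Verma et al., 2009). APD trees (McCartin-Lim et al., 2012) avoid computing the principal eigenvector and reach the PCA guarantee after $O(\log d)$ iterations. Later work treats the maximum diameter under a doubling condition (Dhesi & Kar, 2010) and relates quantization rates to nearest-neighbor search (Ram & Gray, 2013). Without an assumption on the tails of the data, the best rate we know of in this literature is $1/\min\{d,k^2\}$, even for an exact 2-means split.

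**Optimal rates.** We determine how much a given number of iterations can achieve. Table 1 summarizes the results.

*Table 1.* Reciprocal of the guaranteed relative gain per level, up to constants. Smaller is better.

| Rule | Earlier bound | This paper | Optimal among |
|---|---|---|---|
| Median, $t=1$ | $k^2d^{2/3}$ | $\min\{d,k^2\}$ | balanced splits |
| Median, any $t\ge1$ | $k^2d^{2/(2t+1)}$ | $k^2$ | |
| Best threshold, fixed $t$ | | $\min\{d,k^{1+1/(2t+1)}\}$ | rules using $2t+1$ products |
| Best threshold, $t\ge\ln k$ | | $\min\{d,k\ln(ek)\}$ | all splits |
| Median, direction reused | | $k\ln(ek)$ | |

The earlier analysis measures the separation of the two child means along the normal $p$ of the splitting plane. The proof of our main theorem uses the whole difference of the means. It writes $Cp$, where $C$ is the covariance matrix, as a positive combination of these differences over all thresholds.

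**Earlier ideas that we use.** Freund et al. (2007) scan the sorted projections for a threshold, using a one-dimensional score. McNames (2001) cuts a principal axis into several slabs of equal population.

Rounding a vector to a set with a logarithmic loss comes from converses to the expander mixing lemma (Bollobás & Nikiforov, 2004; Bilu & Linial, 2006; Lev, 2015). So does the extremal sequence $j^{-1/2}$. In particular, one can deduce the existence of a split with relative gain $\Omega(1/(k\ln(ek)))$ by applying Lemma 4 of Lev (2015) to the exact principal projections. Our main theorem gives the sharp rate for every finite $t$, with no logarithmic loss when $t$ is fixed.

Gap-free analysis of the power method is classical (Kuczyński & Woźniakowski, 1992; Halko et al., 2011). Our lower bound uses a planted spike and an information recursion, following Price & Woodruff (2013) and Simchowitz et al. (2018); see also Kacham & Woodruff (2023).

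**Outline.** Section 2 fixes notation. Section 3 describes the splitting rules and states the results. Section 4 proves the guarantees, and Section 5 proves the lower bounds.

## 2. Preliminary Definitions

Let $S\subset\mathbb R^D$ consist of $n\ge2$ distinct points, translated to have mean zero. Let $X$ be the matrix with these points as rows, and let $C=X^TX/n$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_D$. Put
$$T_j=\operatorname{tr}C^j,\qquad R=\max_{x\in S}\|x\|,\qquad K=R^2/\lambda_1 .$$
The symbols $\mathbb E_x$ and $\mathbb P_x$ refer to a uniformly random $x\in S$. Throughout, $g$ is a standard Gaussian vector.

### 2.1. Average Diameter

Let $\Delta(S)$ be the largest distance between two points of $S$.

**Definition 2.1** (Average diameter and gain). *Let $\Delta_a^2(S)=n^{-2}\sum_{x,y\in S}\|x-y\|^2=2T_1$. For a partition $\mathcal P$ of $S$, let*
$$\Delta_a^2(\mathcal P)=\sum_{A\in\mathcal P}\frac{|A|}{n}\Delta_a^2(A),\qquad \Gamma(\mathcal P)=\sum_{A\in\mathcal P}\frac{|A|}{n}\|\operatorname{mean}(A)\|^2 .$$
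*We call $\Gamma(\mathcal P)$ the gain and $\Gamma(\mathcal P)/T_1$ the relative gain.*

The law of total variance gives $\Delta_a^2(\mathcal P)=(1-\Gamma(\mathcal P)/T_1)\,\Delta_a^2(S)$. For a split $\{A,S\setminus A\}$ with $|A|=\alpha n$, the gain is
$$\Gamma(A)=\frac{\|\mathbb E_x[x\mathbf 1_A]\|^2}{\alpha(1-\alpha)}\le\lambda_1. \tag{1}$$
The inequality is Cauchy–Schwarz for the covariance of $\mathbf 1_A$ with a one-dimensional projection of $x$.

### 2.2. Local Covariance Dimension

Fix $\varepsilon\in(0,1)$ and $c\ge1$, and put $a=2c/(1-\varepsilon)$. Following Dasgupta & Freund (2008), $S$ has *local covariance dimension* $(d,\varepsilon)$ if $\sum_{i\le d}\lambda_i\ge(1-\varepsilon)T_1$.

**Definition 2.2** (Regular set). *$S$ is $(d,k)$-regular if it has local covariance dimension $(d,\varepsilon)$, satisfies $\sum_{i\le d}\lambda_i\le k\lambda_1$, and has no outliers, meaning that $R^2\le c\,\Delta_a^2(S)$.*

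The earlier papers set $k=\sum_{i\le d}\lambda_i/\lambda_1$ and assume $\Delta^2(S)\le c\,\Delta_a^2(S)$. Since $R\le\Delta(S)$, their hypotheses imply ours. A regular set satisfies
$$T_1\le R^2\le2cT_1,\qquad \lambda_1\ge\frac{(1-\varepsilon)T_1}{k},\qquad 1\le K\le ak,\qquad T_2\ge\frac{(1-\varepsilon)^2T_1^2}{d}. \tag{2}$$
The last inequality is Cauchy–Schwarz on the first $d$ eigenvalues.

## 3. The Construction

After $t$ iterations from a uniformly random direction, the power method returns the direction of $p=C^tg$. The **median rule** of McCartin-Lim et al. splits $S$ at the median of $x\cdot p$. Differences of data points lie in the range of $C$, so the projections are almost surely distinct. The two parts therefore have $\lceil n/2\rceil$ and $\lfloor n/2\rfloor$ points.

### 3.1. The New Splitting Rules

A *cut along $p$* is a split into two nonempty parts by a hyperplane with normal $p$.

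**Algorithm 1** Sweep rule

1. Draw $g$ and compute $p=C^tg$.
2. Sort the points by $x\cdot g$ and by $x\cdot p$.
3. Return the cut along $g$ or $p$ with the largest gain.

Like the median rule, this uses $2t+1$ products with $X$ or $X^T$. By (1), prefix sums of the sorted points give the gains of all the cuts. The total time is $O((t+1)nD+n\log n)$.

The resulting split need not be balanced. However, (1) and (2) give $\Gamma(A)\le2\alpha R^2\le4c\alpha T_1$ for $\alpha\le1/2$. So a split with relative gain $\gamma$ has at least $\gamma n/(4c)$ points on each side. When exact balance is required, we use a second rule.

**Algorithm 2** Reuse rule

1. Draw $g$ and compute $p=C^tg$.
2. Build the next $t$ levels by median splits along this same $p$, leaving singletons unsplit.

With linear-time median selection, the $t$ levels take $O(tnD)$ time in total.

### 3.2. Outliers

The condition $R^2>c\,\Delta_a^2(S)$ can be tested in $O(nD)$ time. When it holds, we use the *distance split* of Dasgupta & Freund (2008). This separates the $\lceil n/2\rceil$ points nearest to the mean from the rest, with ties broken arbitrarily. In a tree built with the reuse rule, such a cell receives $t$ levels of distance splits.

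### 3.3. Comparison between splitting rules

We first recall the known guarantees.

**Proposition 3.1** (Dasgupta & Freund, 2008; Verma et al., 2009; McCartin-Lim et al., 2012). *Let $S$ be $(d,k)$-regular, with $\Delta^2(S)\le c\,\Delta_a^2(S)$ and $\varepsilon$ small enough. The relative gain is*

1. *$\Omega(1/d)$ in expectation for the RP rule;*
2. *$\Omega(1/k^2)$ for the PCA rule, and $\Omega(1/\min\{d,k^2\})$ for the optimal 2-means split;*
3. *$\Omega_\delta(k^{-2}d^{-2/(2t+1)})$ with probability $1-\delta$ for the median rule with $t$ iterations.*

For an integer $m\ge1$ and a real $k\ge1$, define
$$\Lambda_m(k)=\min\{m,\ln(ek)\}\;k^{1+1/m}.$$
We always have $\Lambda_m(k)\le2k^2$. For $m\ge\ln k$ we have $\Lambda_m(k)\le ek\ln(ek)$.

**Theorem 3.1** (Main Result). *Let $S$ be $(d,k)$-regular, $t\ge0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, the sweep rule with $t$ iterations returns a split with*
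$$\Delta_a^2(S_1,S_2)\le\left(1-\frac{c_2}{\min\{d,\ \Lambda_{2t+1}(k)\}}\right)\Delta_a^2(S),\qquad c_2=\frac{\delta^4(1-\varepsilon)}{40000\,a\ln(ea)} .$$

The next theorem leaves the original algorithm unchanged. It removes the factor $d^{2/(2t+1)}$, so one iteration does the work for which $O(\log d)$ were previously required.

**Theorem 3.2** (Median rule). *Let $S$ be $(d,k)$-regular, $t\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$, the median rule has relative gain at least $c_3/k^2$, where $c_3=\delta^3(1-\varepsilon)^2/(2048c)$. For $t=1$, the bound improves to $c_3/\min\{d,k^2\}$.*

**Theorem 3.3** (Reuse rule). *Let $S$ be $(d,k)$-regular and $t\ge\log_2(8ak)$. With probability at least $1-2^{-t/2}$, the partition formed by the $t$ levels of the reuse rule has relative gain at least $(1-\varepsilon)/(4k)$.*

**Corollary 3.1** (Whole trees). *Let $c\ge8$ and $\eta\in(0,1)$. Suppose that every cell in which a direction is drawn is $(d,k)$-regular. Then the expected squared average diameter is at most $\eta\,\Delta^2(S)$*

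1. *at depth $O(\min\{d,\Lambda_{2t+1}(k)\}\ln(2/\eta))$ for the sweep rule;*
2. *at depth $O(k\ln(ek)\ln(2/\eta))$ for the reuse rule with $t=\lceil\log_2(8ak)\rceil$.*

*The second tree is balanced and takes $O(nD)$ amortized time per level. The constants in the depths depend only on $c$ and $\varepsilon$.*

To state the lower bounds, we define an *$m$-product rule*. It is a randomized algorithm that knows the shape of $X$ and accesses $X$ through $m$ adaptive queries of the form $Xq$ or $X^Tq$. Its other computation is unrestricted. It outputs at most $2n$ splits, which need not be hyperplane cuts, and is credited with the best of them. The sweep rule is a $(2t+1)$-product rule.

Let $\mathcal S(d,k)$ be the family of mean-zero sets in $\mathbb R^d$ with $\Delta^2(S)\le4\Delta_a^2(S)$ and $T_1\le k\lambda_1$. These sets are $(d,k)$-regular for every $\varepsilon$ and every $c\ge4$.

**Theorem 3.4** (Optimality). *There is an absolute constant $c_0$ such that the following hold for all integers $d,m\ge1$ and all real $k\ge1$.*

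1. *Every $m$-product rule has expected relative gain at most $c_0/\min\{d,\Lambda_m(k)\}$ on some $S\in\mathcal S(d,k)$.*
2. *On some $S\in\mathcal S(d,k)$, every split has relative gain at most $c_0/\min\{d,k\ln(ek)\}$.*
3. *On some $S\in\mathcal S(d,k)$, every split with at least $n/3$ points on each side has relative gain at most $c_0/\min\{d,k^2\}$.*

## 4. Theoretical Analysis

### 4.1. The Sweep Rule

Let $\Gamma^*(p)$ be the largest gain of a cut along $p$, or zero if there is no such cut. Let $y_1\ge\dots\ge y_n$ be the sorted values of $x\cdot p$, and put $\psi(\alpha)=\sqrt{\alpha(1-\alpha)}$. The quantity we need to control is
$$J(p)=\sum_{i=1}^{n-1}\psi(i/n)(y_i-y_{i+1})=\int_{-\infty}^{\infty}\psi\big(\mathbb P_x[x\cdot p>s]\big)\,ds .$$
This is a centered form of the Lorentz $L^{2,1}$ norm of the projections.

**Lemma 4.1.** *For all $p$ and $p'$, we have $J(p+p')\le J(p)+J(p')$ and $\|Cp\|\le J(p)\sqrt{\Gamma^*(p)}$.*

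*Proof.* Summation by parts gives $J(p)=\sum_{i=1}^n\beta_iy_i$, where $\beta_i=\psi(i/n)-\psi((i-1)/n)$. The $\beta_i$ decrease because $\psi$ is concave. By the rearrangement inequality, $J(p)$ is the maximum of $\sum_i\beta_i\,x_i\cdot p$ over all orderings $x_1,\dots,x_n$ of $S$. A maximum of linear functions is subadditive.

Let $A_i$ consist of the first $i$ points in the sorted order. On $S$ we have $x\cdot p=y_n+\sum_{i<n}(y_i-y_{i+1})\mathbf 1_{A_i}(x)$. Since $\mathbb E_xx=0$,
$$Cp=\mathbb E_x[x(x\cdot p)]=\sum_{i<n}(y_i-y_{i+1})\,\mathbb E_x[x\mathbf 1_{A_i}].$$
Whenever $y_i>y_{i+1}$, the set $A_i$ defines a cut along $p$, so (1) gives $\|\mathbb E_x[x\mathbf 1_{A_i}]\|\le\psi(i/n)\sqrt{\Gamma^*(p)}$. The triangle inequality completes the proof. □

**Lemma 4.2.** *Let $B$ be a symmetric matrix and $0<\sigma\le M$. Suppose that $\mathbb E_x\|Bx\|^2\le\sigma^2$ and that $\|Bx\|\le M$ on $S$. Then*
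$$\mathbb E\,J(Bg)\le4\sigma\sqrt{1+\ln(M/\sigma)} .$$

*Proof.* Put $y=x\cdot Bg$. In the integral defining $J$, use $\psi(\alpha)\le\sqrt\alpha$ for $s>0$ and $\psi(\alpha)\le\sqrt{1-\alpha}$ for $s<0$. This gives
$$J(Bg)\le\sqrt2\int_0^\infty\sqrt{\mathbb P_x[|y|\ge s]}\,ds .$$
Let $\tau(s)$ be the probability of $|y|\ge s$ over both $x$ and $g$. By Jensen's inequality, $\mathbb EJ(Bg)\le\sqrt2\int_0^\infty\sqrt{\tau(s)}\,ds$.

We have $\mathbb Ey^2\le\sigma^2$ and $\mathbb Ey^4=3\,\mathbb E_x\|Bx\|^4\le3M^2\sigma^2$. The integral of $\sqrt\tau$ over $[0,\sigma]$ is at most $\sigma$. Over $[M,\infty)$ it is at most $\int_M^\infty\sqrt3M\sigma s^{-2}ds=\sqrt3\sigma$. Over $[\sigma,M]$, Cauchy–Schwarz bounds it by
$$\left(\int_0^\infty s\,\tau(s)\,ds\right)^{1/2}\left(\int_\sigma^M\frac{ds}{s}\right)^{1/2}\le\sigma\sqrt{\tfrac12\ln(M/\sigma)} .$$
Hence $\mathbb EJ(Bg)\le\sigma\big(\sqrt2+\sqrt6+\sqrt{\ln(M/\sigma)}\big)$. Since $(\sqrt2+\sqrt6)^2+1<16$, the claim follows from Cauchy–Schwarz. □

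Applying Lemma 4.2 directly to $C^t$ costs a logarithm of $K$. For small $t$ we avoid this cost by treating each scale of the spectrum separately. Put
$$m=2t+1,\qquad \ell=\min\{m,\ln(eK)\},\qquad \mu=\left(\frac{T_{m+1}}{R^2}\right)^{1/m},\qquad \omega=\mu^tR .$$
Note that $\omega^2=T_{m+1}/\mu$.

**Lemma 4.3.** $\mathbb E\,J(C^tg)\le30\,\omega\sqrt\ell$.

*Proof.* First apply Lemma 4.2 with $B=C^t$, $\sigma^2=T_m$ and $M=\lambda_1^tR$. Since $T_m\ge\lambda_1^m$, we have $M^2/\sigma^2\le K$. Hölder's inequality and $T_1\le R^2$ give
$$T_m\le T_1^{1/m}\,T_{m+1}^{1-1/m}\le\omega^2 .$$
Therefore $\mathbb EJ(C^tg)\le4\omega\sqrt{\ln(eK)}$.

It remains to prove the bound $30\,\omega\sqrt m$. Let $P_0$ be the spectral projection of $C$ for the interval $[0,\mu]$. For $j\ge1$, let $P_j$ be the projection for $(e^{j-1}\mu,e^j\mu]$. Put $B_j=C^tP_j$, so that $C^t=\sum_jB_j$ and $\|B_jx\|\le e^{tj}\omega$ on $S$.

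For $j=0$, Lemma 4.2 applies with $\sigma=M=\omega$. For $j\ge1$,
$$\mathbb E_x\|B_jx\|^2=\operatorname{tr}(C^mP_j)\le\frac{T_{m+1}}{e^{j-1}\mu}=e^{1-j}\omega^2 .$$
So the lemma applies with $\sigma=e^{(1-j)/2}\omega$ and $M=e^{tj}\omega$. For these values, $1+\ln(M/\sigma)=(mj+1)/2\le mj^2$. By subadditivity,
$$\mathbb EJ(C^tg)\le4\omega\left(1+\sqrt m\sum_{j\ge1}j\,e^{(1-j)/2}\right)\le30\,\omega\sqrt m ,$$
because the sum equals $(1-e^{-1/2})^{-2}<6.5$. □

These lemmas give a bound that needs no regularity assumption.

**Theorem 4.1.** *For every $S$ and every $t\ge0$, with probability at least $1-\delta$,*
$$\Gamma^*(C^tg)\ge\frac{\delta^4}{40000\,\ell}\left(\frac{\operatorname{tr}C^{2t+2}}{R^2}\right)^{1/(2t+1)} .$$

*Proof.* In an eigenbasis of $C$, the variable $Q=\|C^{t+1}g\|^2/T_{m+1}$ equals $\sum_iw_ig_i^2$, where $w_i\ge0$ and $\sum_iw_i=1$. For $s>0$,
$$\mathbb Ee^{-sQ}=\prod_i(1+2sw_i)^{-1/2}\le(1+2s)^{-1/2}.$$
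Markov's inequality with $s=1/(2\rho^2)$ gives the standard estimate $\mathbb P[Q\le\rho^2]\le\sqrt e\,\rho$. Hence $\|C^{t+1}g\|^2\ge\delta^2T_{m+1}/(4e)$, except with probability $\delta/2$.

By Lemma 4.3 and Markov's inequality, $J(C^tg)\le60\,\omega\sqrt\ell/\delta$, except with probability $\delta/2$. When both bounds hold, Lemma 4.1 gives
$$\Gamma^*(C^tg)\ge\frac{\|C^{t+1}g\|^2}{J(C^tg)^2}\ge\frac{\delta^4\,T_{m+1}}{14400\,e\,\ell\,\omega^2}\ge\frac{\delta^4\mu}{40000\,\ell}.\qquad\square$$

*Proof of Theorem 3.1.* Suppose first that $\Lambda_m(k)\le d$. By (2),
$$\mu\ge\lambda_1K^{-1/m}\ge\frac{(1-\varepsilon)T_1}{a\,k^{1+1/m}},\qquad \ell\le\ln(ea)\,\min\{m,\ln(ek)\}.$$
By Theorem 4.1, with probability at least $1-\delta$ some cut along $C^tg$ has relative gain at least $c_2/\Lambda_m(k)$.

If instead $d<\Lambda_m(k)$, apply Theorem 4.1 with zero iterations. Then $\ell=1$ and $\mu=T_2/R^2\ge(1-\varepsilon)T_1/(ad)$. So with probability at least $1-\delta$, some cut along $g$ has relative gain at least $c_2/d$. □

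### 4.2. Balanced Splits

**Lemma 4.4.** *If the projections on $p$ are distinct, the median split along $p$ has gain at least $(\mathbb E_x|x\cdot p|)^2/(8\|p\|^2)$.*

*Proof.* Let $F(i/n)=\frac1n\sum_{j\le i}y_j$, and interpolate linearly. This function is concave and vanishes at $0$ and $1$. Its maximum is $\frac12\mathbb E_x|x\cdot p|$, because the projections have mean zero.

The upper part $A$ of the split has mass $\alpha=\lfloor n/2\rfloor/n\in[1/3,1/2]$. By concavity,
$$p\cdot\mathbb E_x[x\mathbf 1_A]=F(\alpha)\ge\tfrac\alpha2\,\mathbb E_x|x\cdot p| .$$
Now use (1) and $\alpha/(1-\alpha)\ge1/2$. □

*Proof of Theorem 3.2.* Let $p=C^tg$ and $W=\mathbb E_x\|C^tx\|$. Since $R\|C^tx\|\ge x^TC^tx$ on $S$, we have $W\ge T_{t+1}/R$.

Write $\mathbb E_x|x\cdot p|=W\sum_xw_x|\zeta_x|$. Here the weights $w_x=\|C^tx\|/(nW)$ sum to one, and the $\zeta_x$ are standard normal variables, possibly correlated. If $\sum_xw_x|\zeta_x|<\delta/8$, then the points with $|\zeta_x|\le\delta/4$ have total weight more than $1/2$. Their expected total weight is at most $\delta/4$, so this has probability at most $\delta/2$.

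By Markov's inequality, $\|p\|^2\le2T_{2t}/\delta$, except with probability $\delta/2$. Since $t\ge1$, we also have $T_{2t}\le\lambda_1^{t-1}T_{t+1}$. By Lemma 4.4, with probability at least $1-\delta$ the gain is at least
$$\frac{\delta^3}{1024}\cdot\frac{T_{t+1}^2}{R^2\,T_{2t}}\ \ge\ \frac{\delta^3}{1024}\cdot\frac{T_{t+1}}{\lambda_1^{t-1}R^2}.$$
The ratio $T_{t+1}/\lambda_1^{t-1}$ is at least $\lambda_1^2$, and it equals $T_2$ when $t=1$. Both claims follow from (2). □

*Proof of Theorem 3.3.* Normalize $p$ to unit length and put $V=p^TCp$. In an eigenbasis, $V$ is the average of the $\lambda_i$ with weights proportional to $(\lambda_i/\lambda_1)^{2t}g_i^2$.

Let $U$ be the sum of these weights over the indices with $\lambda_i<\lambda_1/2$. Then $U$ is independent of $g_1$. Since $2^t\ge8K$,
$$\mathbb EU\le2^{1-2t}\,T_1/\lambda_1\le2^{1-2t}K\le2^{-t}.$$
It follows that $\mathbb P[g_1^2<U]\le\mathbb E\sqrt U\le2^{-t/2}$. When $g_1^2\ge U$, the weight of $\lambda_1$ is at least the total weight of the eigenvalues below $\lambda_1/2$, and so $V\ge\lambda_1/2$.

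After $t$ levels, each cell has at most $\lceil n/2^t\rceil$ points. Every cell that is not a singleton therefore has mass at most $2^{1-t}$. The cells project onto disjoint intervals whose lengths $l_j$ sum to at most $2R$. The variance of $x\cdot p$ within cell $j$ is at most $l_j^2/4$. The average within-cell variance is thus at most $2^{1-t}R^2\le\lambda_1/4$.

The gain is at least the between-cell variance of $x\cdot p$, which is at least $V-\lambda_1/4\ge\lambda_1/4$. Now use (2). □

### 4.3. Whole Trees

*Proof of Corollary 3.1.* A *round* is one level for the sweep rule and $t$ levels for the reuse rule. Give each cell the potential $\Phi=\Delta^2+\Delta_a^2$, and average over cells by mass. Neither term increases under refinement.

Consider a cell with outliers. At least half of its points are as far from the mean as the farthest point of the inner part $S_1$. By Markov's inequality, $S_1$ lies in a ball of squared radius $\Delta_a^2$. Hence
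$$\Delta^2(S_1)\le4\Delta_a^2\le4\Delta^2/c\le\Delta^2/2 .$$
The potential of this cell drops by at least $\Delta^2/4\ge\Phi/8$.

In a cell without outliers, $\Delta^2\le4R^2\le4c\Delta_a^2$, so $\Phi\le(4c+1)\Delta_a^2$. If the round has expected relative gain at least $\gamma$, the expected drop is at least $\gamma\Phi/(4c+1)$.

After $s$ rounds, the expected potential is therefore at most $2e^{-\gamma s/(4c+1)}\Delta^2(S)$. Theorem 3.1 with $\delta=1/2$ gives $\gamma=\Omega(1/\min\{d,\Lambda_{2t+1}(k)\})$ for the sweep rule. Theorem 3.3 gives $\gamma=\Omega(1/k)$ for the reuse rule. □

## 5. Lower Bounds

The hard instance combines two obstacles. A planted direction that is hard to find accounts for the factor $k^{1/m}$. Repeating the points at many scales accounts for the factor $\min\{m,\ln(ek)\}$.

**Lemma 5.1.** *Let $u,v$ be uniform in $\{\pm1\}^N$, and let $G$ be an $N\times N$ standard Gaussian matrix, all independent. For $\theta\ge0$, put $Z=\sqrt{\theta/N}\,uv^T+G$. Suppose an algorithm makes $m$ adaptive products with $Z$ or $Z^T$ and outputs unit vectors $w_1,\dots,w_\nu$. Then*
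$$\mathbb E\max_{i\le\nu}(u\cdot w_i)^2\le4\big((1+2\theta)^m+\ln\nu\big).$$

*Proof.* By conditioning on its random seed, we may assume the algorithm is deterministic. Let $\mathsf P_j$ be the joint law of $(u,v)$ and the first $j$ answers. Let $\mathsf Q_j$ be the corresponding law when the answers are computed from $G$ alone. Put $I_j=\mathrm{KL}(\mathsf P_j\|\mathsf Q_j)$, so that $I_0=0$.

For a fixed unit vector $q$, the variable $u\cdot q$ is 1-subgaussian, so $\mathbb Ee^{(u\cdot q)^2/4}\le\sqrt2$. Under $\mathsf Q_j$, the answers are independent of $(u,v)$. We apply the Donsker–Varadhan inequality $\mathbb E_{\mathsf P}f\le\mathrm{KL}(\mathsf P\|\mathsf Q)+\ln\mathbb E_{\mathsf Q}e^f$. For any unit vectors $q_1,\dots,q_s$ determined by the first $j$ answers, it gives
$$\mathbb E_{\mathsf P_j}\max_{i\le s}(u\cdot q_i)^2\le4(I_j+1+\ln s). \tag{3}$$
The same holds with $v$ in place of $u$.

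Suppose that query $j+1$ is $Zq$; the case $Z^Tq$ is symmetric. Let $\Pi'$ project onto the orthogonal complement of the earlier queries to $Z$. Let $\Pi$ do the same for the earlier queries to $Z^T$. The only part of the answer not already known is $\Pi Z\Pi'q$. If $\Pi'q=0$, then $I_{j+1}=I_j$. Otherwise we may assume that $q=\Pi'q$ is a unit vector.

Given $(u,v)$ and the past answers, the block $\Pi G\Pi'$ is still standard Gaussian on the corresponding subspaces. This follows by induction, since each query reveals one row or column of the remaining block, in a basis determined by the past. The new part of the answer thus has conditional law
$$\mathcal N\big(\sqrt{\theta/N}\,(v\cdot q)\,\Pi u,\ \Pi\big)\ \text{ under }\mathsf P_{j+1},\qquad \mathcal N(0,\Pi)\ \text{ under }\mathsf Q_{j+1}.$$
The divergence between these laws is at most $\theta(v\cdot q)^2/2$. The chain rule and (3) with $s=1$ give $I_{j+1}+1\le(1+2\theta)(I_j+1)$. Hence $I_m+1\le(1+2\theta)^m$. Applying (3) to the output vectors finishes the proof. □

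*Proof of Theorem 3.4, part 1.* The function $\Lambda_m$ is continuous and increasing, with $\Lambda_m(1)=1$. If $\Lambda_m(k)>d$, decrease $k$ until $\Lambda_m(k)=d$. This only shrinks $\mathcal S(d,k)$. So we may assume $\Lambda:=\Lambda_m(k)\le d$.

We may also assume that $k$ exceeds a large absolute constant. Otherwise $\Lambda\le2k^2$ is bounded, and a two-point set proves the claim.

**Parameters.** Put $L=\min\{m,\ln(ek)\}$ and
$$h=\lfloor\min\{e^m,\sqrt k\}\rfloor,\qquad H=\sum_{j\le h}\frac1j,\qquad \kappa=\frac{kH}{256h},$$
$$b=\kappa^{1/m},\qquad \theta=\frac{b-1}{2},\qquad N=\lceil b\kappa\rceil .$$
From $\ln(h+1)\le H\le1+\ln h$ we get $L/4\le H\le2L$. We also have $\sqrt k/256\le\kappa\le k$. Since $h^{1/m}\le e$, we have $k^{1/m}/(256e)\le b\le k^{1/m}$. Using $b\kappa\le N\le2b\kappa$, we conclude that
$$\frac{\Lambda}{2^{18}e}\le Nh\le\frac{\Lambda}{64}. \tag{4}$$

**The instance.** Let $z_1,\dots,z_N$ be the rows of the matrix $Z$ in Lemma 5.1. Let $S$ consist of the points
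$$\big(r\,z_i,\ 4\sqrt N\,\xi\big),\qquad i\le N,\quad r\in\{\pm j^{-1/2}:j\le h\},\quad \xi\in\{\pm e_1,\dots,\pm e_{Nh}\},$$
listed in a fixed order of the labels $(i,r,\xi)$. They have mean zero and are almost surely distinct. By (4), their dimension $N+Nh$ is at most $d$; pad them with zeros to dimension $d$. Their number is $n=4N^2h^2\le4k^4$. Since $k$ is large, $\kappa\ge\max\{64,\ln(2n)\}$.

The covariance matrix is block diagonal, with nonzero blocks $\frac{H}{hN}Z^TZ$ and $\frac{16}{h}I$.

**Membership in $\mathcal S(d,k)$.** Let $\mathcal E$ be the event that $\|G\|\le3\sqrt N$ and $\|Z\|^2\ge bN/4$, in operator norm. The bound $\mathbb P[\|G\|>2\sqrt N+s]\le e^{-s^2/2}$ (Davidson & Szarek, 2001) shows that the first condition fails with probability at most $e^{-N/2}$.

For the second condition, note that $Zv/\sqrt N$ equals $\sqrt\theta\,u$ plus a standard Gaussian vector. Its squared norm has mean $(1+\theta)N\ge bN/2$ and variance $(2+4\theta)N$. By Chebyshev's inequality, it is below half its mean with probability at most $16/N$. Since $N\ge64$, we get $\mathbb P[\mathcal E]\ge1/2$.

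On $\mathcal E$ we have $\|z_i\|\le\sqrt\theta+\|G\|\le4\sqrt N$. All squared norms in $S$ then lie in $[16N,32N]$. Consequently
$$\Delta^2(S)\le128N\le4\Delta_a^2(S),\qquad \frac{T_1}{\lambda_1}\le\frac{32N}{Hb/(4h)}\le\frac{256\,\kappa h}{H}=k .$$
So $S\in\mathcal S(d,k)$ on $\mathcal E$.

**The gain of a split.** Let $A$ be the smaller side of a split, with mass $\alpha\le1/2$. Define $f\in\mathbb R^N$ by $f_i=\mathbb E_x[r\mathbf 1_A\mid i]$.

Any $s$ distinct values of $r$ have a sum of absolute value at most $\sum_{j\le s}j^{-1/2}\le2\sqrt s$. So if $A$ contains a fraction $\alpha'$ of the $2h$ points with a given $(i,\xi)$, the average of $r\mathbf 1_A$ over these points has square at most $2\alpha'/h$. Applying Jensen's inequality over $\xi$ and summing over $i$ gives $\|f\|^2\le2N\alpha/h$.

The first block of $\mathbb E_x[x\mathbf 1_A]$ is $Z^Tf/N$. Let $w=f/\|f\|$, or a fixed unit vector if $f=0$. The gain is the sum of the gains in the two blocks, so (1) gives
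$$\Gamma(A)\le\frac{4\|Z^Tw\|^2}{Nh}+\frac{16}{h}. \tag{5}$$

**The gain of the rule.** Each product with $X$ or $X^T$ can be simulated by one product with $Z$ or $Z^T$. The vector $w$ depends only on the labels of the points in $A$. Lemma 5.1 therefore applies to the at most $2n$ vectors $w$ arising from the rule's output. Since $(1+2\theta)^m=\kappa$, it gives $\mathbb E\max_w(u\cdot w)^2\le8\kappa$.

We have $\|Z^Tw\|^2\le2\theta(u\cdot w)^2+2\|G\|^2$ and $\theta\kappa\le N/2$. Hence
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\max_w\|Z^Tw\|^2\Big]\le16\theta\kappa+18N\le26N .$$
By (5), the best output split satisfies $\mathbb E[\mathbf 1_{\mathcal E}\Gamma]\le120/h$. Since $T_1\ge16N$ and $\mathbb P[\mathcal E]\ge1/2$, its expected relative gain given $\mathcal E$ is at most $15/(Nh)$. The same bound then holds for some fixed instance in $\mathcal E$, with the expectation taken over the rule's randomness only. By (4), this bound is $O(1/\Lambda)$. □

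*Proof of part 2.* Take $m\ge\max\{d,\ln(ek)\}$, so that $\Lambda_m(k)\ge k\ln(ek)$. Apply part 1 to the rule that reads all $d$ columns of $X$ and outputs an optimal split. □

*Proof of part 3.* Verma et al. (2009) remark that heavy tails are the worst case for the PCA rule. The following example shows that they limit every balanced split.

If $d=1$ or $k<2$, a two-point set suffices. Otherwise let $h=\lfloor k/2\rfloor$, and take the points $(\pm j^{-2},\pm e_l)$ for $j\le h$ and $l\le d-1$, with all choices of signs. Their squared norms lie in $[1,2]$, and $\lambda_1\ge1/h$. So this set belongs to $\mathcal S(d,k)$.

For any $A$, the first coordinate of $\mathbb E_x[x\mathbf 1_A]$ has absolute value at most $\frac1{2h}\sum_jj^{-2}\le1/h$. The other coordinates have covariance $I/(d-1)$. If both sides have at least $n/3$ points, then $\alpha(1-\alpha)\ge2/9$, and (1) gives
$$\Gamma(A)\le\frac{9}{2h^2}+\frac1{d-1}.$$
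Since $T_1\ge1$ and $h\ge k/4$, the claim follows. □

## 6. Conclusion

With the matrix-vector products of $t$ power iterations, the best worst-case relative gain of a split is $\Theta(1/\min\{d,\Lambda_{2t+1}(k)\})$, and the sweep rule attains it. For a single balanced split, the best rate is $\Theta(1/\min\{d,k^2\})$, and one iteration attains it. By reusing directions, a balanced tree achieves $\Omega(1/(k\ln(ek)))$ per level in linear time per level.

The lower bounds concern one split and count matrix-vector products. They do not bound the depth of a whole tree or the running time of rules that subsample the points. We have not optimized the constants or run experiments.
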